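\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Optimal Controls for Obliquely Reflected McKean--Vlasov Equations
under the Completely-$\mathcal S$ Condition}
\author{Claude}
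\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study controlled McKean--Vlasov equations in the orthant $\RR_+^d$, with a
constant reflection matrix $R$ and a compact action set. Both the drift and the
diffusion may depend on the law and on the control. An optimal relaxed control
exists for all continuous data with the usual growth bounds if and only if $R$
is completely-$\mathcal S$. Under Roxin's convexity condition it can then be
chosen strict. Suppose that the coefficients are also bounded, uniformly
continuous, uniformly elliptic, and Lipschitz in the state and in the law for
$W_1$. Then, without convexity, every relaxed control is a limit of piecewise
constant strict controls, in cost and in time marginals. This holds for every
completely-$\mathcal S$ matrix, although the Skorokhod problem may have many
solutions. An example shows that it fails without ellipticity.
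\end{abstract}

\noindent\textbf{AMS Subject Classification:} 93E20, 60H10, 60J60, 49J45.

\section{Introduction}

We consider a controlled state that is kept in $D=\RR_+^d$ by oblique
reflection, and whose coefficients depend on its own law:
\begin{equation}\label{state}
\begin{cases}
\displaystyle X_t=x+\int_0^t b(s,X_s,\cL_{X_s},u_s)\,ds
 +\int_0^t\sigma(s,X_s,\cL_{X_s},u_s)\,dB_s+RK_t,\\[6pt]
\displaystyle X_t\in D,\qquad \int_0^T X^i_t\,dK^i_t=0\quad(1\le i\le d).
\end{cases}
\end{equation}
The control $u$ has values in a compact metric space $A$. The $i$th column of
the $d\times d$ matrix $R$ is the direction of reflection on the face
$\{x_i=0\}$, and the nondecreasing process $K^i$ measures the pushing on that
face. The quantity to be minimized is
\begin{equation}\label{cost}
J=\E\Big[\int_0^T f(t,X_t,\cL_{X_t},u_t)\,dt
+\int_0^T c(t,X_t,\cL_{X_t})\cdot dK_t+g(X_T,\cL_{X_T})\Big].
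\end{equation}

Without convexity, one looks for a minimizer among relaxed, that is,
measure-valued, controls \cite{ENJ,HL}. Two things then have to be proved: that
the relaxed minimum is attained, and that it equals the infimum over strict
controls. For McKean--Vlasov equations without reflection we refer to Lacker
\cite{La} and to Djete, Possama\"i and Tan \cite{DPT}.

Laayoun and Missaoui \cite{LM} treat both questions for \eqref{state} when
$d=1$, $R=1$, $\sigma$ is uncontrolled, and $b,\sigma,f$ are Lipschitz in the
state and the law. Their paper is the starting point of this one. Lu and Wang
\cite{LW} add Poisson jumps, still on the half-line. Shao \cite{Sh} studies a
multidimensional reflected problem through its Bellman equation, and Bo, Wang
and Yu \cite{BWY} use compactification for reflected mean field games. If the
Skorokhod problem has a Lipschitz solution map, as in \cite{HR,DI1}, this map
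can be absorbed into the path-dependent coefficients allowed in \cite{DPT}.

The matrices that arise in multiclass queueing networks need not give such a
map. The matrix $R$ is \emph{completely-$\mathcal S$} if for every nonempty
$I\subset\{1,\dots,d\}$ there is $y\in\RR_+^I$ such that all entries of
$R_{II}y$ are positive. This is exactly the condition under which
semimartingale reflecting Brownian motion exists, and that process is unique in
law \cite{RW,TW}. Existence of uncontrolled reflecting diffusions under
conditions of this type is treated in \cite{KW,CK}. However, the Skorokhod
problem may have several solutions \cite{BEK}. Chattering then produces
\emph{some} solution of the relaxed equation, which need not be the one to be
approximated. The comparison theorem of Dupuis and Ishii \cite{DI2} for
nonlinear equations in domains with corners is not available either, as it
requires a stronger geometric condition.

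We first extend the existence theorem of \cite{LM} to all dimensions, to
controlled diffusion coefficients, to merely continuous data, and to all
completely-$\mathcal S$ matrices. No larger class of matrices is possible. This
part combines compactification with the oscillation inequality of \cite{BEK}.
Our main contribution is that, for bounded, uniformly continuous, Lipschitz and
uniformly elliptic coefficients, the relaxed minimum is the limit of the minima
over piecewise constant strict controls. To our knowledge, this is new for
controlled diffusion coefficients even when nothing depends on the law.

The proof compares two exponents at each edge of the orthant. Whatever the
control, the state makes on average $O(\rho^{-\alpha})$ visits to the
$\rho$-neighbourhood of the edge. During each visit the value function varies
by $O(\rho^\beta)$. We show that one can take $\beta>\alpha$, so what happens
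very close to the edges has little effect on the cost. The analysis of a corner
through excursions across scales goes back to \cite{KwW,TW}, where it rests on
the spectral theory of one linear operator. Here it is replaced by a Liouville
theorem for the controlled problem. We also borrow blow-up and
difference-quotient arguments from regularity theory \cite{CC,Si}, mirror
coupling \cite{LR}, and half-relaxed limits \cite{BS}.

Section~\ref{s2} gives the definitions and assumptions, Section~\ref{s3} the
results, and Section~\ref{s4} the proofs. The Appendix states the classical
estimates that we use.

\section{Formulation, notation and assumptions}\label{s2}

We write $\mathcal P(A)$ for the probability measures on $A$, and $W_p$ for
the Wasserstein distances. The space $\mathcal P_2(D)$ of laws with finite
second moment $m_2(\mu)$ carries the metric $W_2$. For $q\in\mathcal P(A)$ we
put $\varphi(\cdot,q)=\int_A\varphi(\cdot,a)\,q(da)$. We set
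$\Sigma=\sigma\sigma^*$. The initial point $x\in D$ is fixed.

\subsection{Strict controls}

\begin{definition}\label{strict}
A strict control consists of a filtered probability space, an $m$-dimensional
Brownian motion $B$, a progressive $A$-valued process $u$, and continuous
adapted processes $X,K$ satisfying \eqref{state}. We require that $K_0=0$, that
each $K^i$ be nondecreasing, and that $\E\sup_t|X_t|^2<\infty$.
\end{definition}

The class of strict controls is $\mathcal U$. The subclass $\mathcal U_n$ of
\emph{$n$-step controls} consists of those for which $u$ is constant in time on
each interval $[j2^{-n}T,(j+1)2^{-n}T)$. Our standing assumptions are the
following.
\begin{description}
\item[(A.1)] The functions $b$ and $\sigma$, with values in $\RR^d$ and
$\RR^{d\times m}$, are continuous on
$[0,T]\times D\times\mathcal P_2(D)\times A$, and
$|b|^2+|\sigma|^2\le C(1+|x|^2+m_2(\mu))$.
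\item[(A.2)] The functions $f,c,g$ are continuous, and
$|f|+|c|+|g|\le C(1+|x|^2+m_2(\mu))$.
\end{description}

\subsection{Relaxed controls}

\begin{definition}\label{relaxed}
A relaxed control is defined as in Definition~\ref{strict}, with $(B,u)$
replaced by a progressive $\mathcal P(A)$-valued process $q$, and with the first
line of \eqref{state} replaced by
\[
X_t=x+\int_0^t b(s,X_s,\cL_{X_s},q_s)\,ds+M_t+RK_t,\qquad
\langle M\rangle_t=\int_0^t\Sigma(s,X_s,\cL_{X_s},q_s)\,ds,
\]
where $M$ is a continuous local martingale. Its cost is \eqref{cost} with $q_t$
in place of $u_t$. The class of relaxed controls is $\mathcal R$.
\end{definition}

If $q_t=\delta_{u_t}$, or if $\sigma$ is uncontrolled, then $M=\int\sigma\,dB$
on an extension of the probability space. The definition therefore agrees with
that of \cite{LM} in their setting. We identify $q$ with the measure
$q_t(da)\,dt$. These measures form a compact metrizable space $\mathcal V$ for
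weak convergence on bounded time intervals.

\section{The main results}\label{s3}

\begin{theorem}\label{T1}
If $R$ is completely-$\mathcal S$ and \textbf{(A.1)--(A.2)} hold, then $J$
attains its minimum on $\mathcal R$, and also on each $\mathcal U_n$. If $R$ is
not completely-$\mathcal S$, then $\mathcal R$ is empty for $b=0$,
$\sigma=\mathrm{Id}$ and a suitable $x\in D$.
\end{theorem}

Roxin's condition takes the following form.
\begin{description}
\item[(A.3)] For each $(t,x,\mu)$, the set
$\{(b(t,x,\mu,a),\Sigma(t,x,\mu,a),y):a\in A,\ y\ge f(t,x,\mu,a)\}$ is convex.
\end{description}

\begin{corollary}\label{C1}
If $R$ is completely-$\mathcal S$ and \textbf{(A.1)--(A.3)} hold, then some
strict control minimizes $J$ over $\mathcal R$.
\end{corollary}

In contrast with the half-line, Lipschitz coefficients do not ensure that the
strict and relaxed problems have the same value.

\begin{example}\label{Ex}
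Take $d=3$, $T=2$, $x=(1,1,1)$, $A=\{-1,1\}$, $\sigma=0$, $f=0$, $c=0$,
$g=x_1$, and
\[
b=\big(-1+(x_3-1)^2\wedge1,\ -1,\ a\big),\qquad
R=\begin{pmatrix}1&2&0\\2&1&0\\0&0&1\end{pmatrix}.
\]
This matrix is completely-$\mathcal S$. With
$q=\frac12(\delta_{-1}+\delta_1)$, the processes $X^3=1$, $K^3=0$,
$X^1_t=X^2_t=(1-t)^+$ and $K^1_t=K^2_t=(t-1)^+/3$ form a relaxed control of
cost $0$.

Under a strict control, $X^3$ is not identically $1$ on $[0,1]$, and
$K^1=K^2=0$ there. Hence
\[
X^1_t-X^2_t=\int_0^t\big((X^3_s-1)^2\wedge1\big)ds-K^1_t+K^2_t
\]
is positive at $t=1$. While it is positive, $K^1$ is constant, so it cannot
decrease. Thus $K^1\equiv0$. Now $X^2_2\ge0$ gives $K^2_2\ge1$, and
$J\ge\E[-1+2K^2_2]\ge1$.
\end{example}

Nondegenerate noise removes this gap.
\begin{description}
\item[(A.4)] The functions $b,\sigma$ are bounded and uniformly continuous.
They are Lipschitz in $(x,\mu)$ for the distance $|x-x'|+W_1(\mu,\mu')$,
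uniformly in $(t,a)$. Moreover $\Sigma\ge C^{-1}\mathrm{Id}$.
\end{description}

\begin{theorem}\label{T2}
Let $R$ be completely-$\mathcal S$, and assume \textbf{(A.1)}, \textbf{(A.2)}
and \textbf{(A.4)}. For every $\pi\in\mathcal R$, with state $X$, there are
$\pi^n\in\mathcal U_n$, with states $X^n$, such that
\[
J(\pi^n)\to J(\pi),\qquad \sup_{t\le T}W_2(\cL_{X^n_t},\cL_{X_t})\to0.
\]
Consequently
\[
\min_{\mathcal R}J=\inf_{\mathcal U}J=\lim_{n\to\infty}\min_{\mathcal U_n}J.
\]
The laws of optimal $n$-step controls are tight, and each of their limit points
as $n\to\infty$ is the law of an optimal relaxed control.
\end{theorem}

\begin{remark}
Theorem~\ref{T1} and Corollary~\ref{C1} contain Theorem~3.1 and Corollary~3.1
of \cite{LM}. Theorem~\ref{T2} does not contain their one-dimensional
approximation theorem, which allows degenerate, unbounded, $W_2$-Lipschitz
coefficients. By Example~\ref{Ex}, ellipticity cannot be dropped for general
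$R$. We do not claim that the other parts of \textbf{(A.4)} are necessary.
\end{remark}

\section{Proofs of the main results}\label{s4}

The matrix $R$ is completely-$\mathcal S$ unless stated otherwise. Constants
denoted by $C$ may change at each occurrence.

A \emph{system} $S$ is a pair consisting of a drift and a covariance, both
continuous in $(t,x,a)\in\RR\times\RR^d\times A$, of at most linear and
quadratic growth in $x$ respectively. For $I\subset\{1,\dots,d\}$ let
$D_I=\{x:x_i\ge0\text{ for }i\in I\}$. An \emph{$S$-process in $D_I$} is a
triple $(X,K,q)$ as in Definition~\ref{relaxed}, with coefficients $S$, with
the constraints imposed only for $i\in I$, and with $K^i=0$ for $i\notin I$. It
may start at any time and from any law. We write $Z_t=(t,X_t)$.

A continuous flow $\mu=(\mu_t)$ on a compact time interval defines the system
$S^\mu=(b,\Sigma)(t,x^+,\mu_t,a)$, extended as a constant in $t$ on either side
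of the interval. A relaxed control is an $S^\mu$-process in $D$ whose flow of
marginals is $\mu$.

\begin{lemma}\label{basic}
Consider systems with a common growth bound, and initial laws with uniformly
bounded moments of each order.
\begin{enumerate}
\item[(i)] On bounded time intervals, all moments of $\sup_t(|X_t|+|K_t|)$ are
uniformly bounded, and the laws of $(X,K,q)$ are tight. The same holds over
$\mathcal R$.
\item[(ii)] If $S_n\to S$ locally uniformly, every weak limit of
$S_n$-processes is an $S$-process. The starting times may vary, and some faces
may be translated to infinity.
\item[(iii)] For each starting point and each deterministic $q$, an $S$-process
with control $q$ exists. There is also an element of $\mathcal R$ with control
$q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{A1} to the input $X-RK$. The Burkholder--Davis--Gundy
inequality, localization and Gronwall's lemma give the moment bounds, and then
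\[
\E(|X_t-X_s|+|K_t-K_s|)^4\le C|t-s|^2.
\]
Tightness follows from Kolmogorov's criterion and the compactness of
$\mathcal V$. On $\mathcal R$, the same argument first bounds the second
moments, so the systems $S^\mu$ have a common growth bound.

(ii) Take almost surely convergent copies. If continuous functions $\varphi_n$
converge locally uniformly, then $\int\varphi_n(Z^n_t,q^n_t)\,dt$ and
$\int\varphi_n(Z^n_t)\,dK^n_t$ converge to the corresponding integrals for the
limit. So the reflection conditions are preserved, and $M^n$ and
$\langle M^n\rangle$ converge. By (i), the martingale identities for $M^n$ and
$M^n(M^n)^*-\langle M^n\rangle$, tested against bounded continuous functions of
the past of $(X^n,K^n,q^n)$, pass to the limit.

(iii) Let the starting time be $0$, and let $W$ be a Brownian motion. Use the
delayed input
\[
x+\int_0^{(t-1/n)^+}\big(b\,ds+\Sigma^{1/2}dW_s\big),
\]
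with $b,\Sigma$ evaluated at $(s,X^n_s,q_s)$ and, in the McKean--Vlasov case,
at $\cL_{X^n_s}$. On $[j/n,(j+1)/n]$ this input is known at time $j/n$. By
Lemma~\ref{A1}, the solutions of the Skorokhod problem on that interval form
nonempty compact sets with closed graph, so they admit a Borel selection. This
defines adapted processes $(X^n,K^n)$ recursively. The estimates of (i) hold
uniformly in $n$, and the effect of the delay tends to $0$. Along a subsequence
the laws converge, and the marginals converge uniformly in $W_2$. The argument
of (ii) now applies.
\end{proof}

The conditions defining an $S$-process are pathwise or martingale conditions.
They are therefore preserved by conditioning and by pasting at stopping times.
By Lemma~\ref{basic}, the laws of the $S$-processes starting at $z$ form a
nonempty compact set, with closed graph in $z$. Hence the lower semicontinuous
costs used below have Borel families of minimizers, and the dynamic programming
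principle holds; see \cite{ENJ} and \cite[Chapters 6 and 12]{SV}. The same is
true for $n$-step controls at grid times.

\subsection{Proof of Theorem \ref{T1}}

By Lemma~\ref{basic}, $\mathcal R$ and $\mathcal U_n$ are nonempty, and any
sequence in $\mathcal R$ has a subsequence that converges in law. By the moment
bounds its flows satisfy $\sup_tW_2(\mu^n_t,\mu_t)\to0$, where $\mu$ is the
flow of the limit. Thus $S^{\mu^n}\to S^\mu$ locally uniformly, and the limit
belongs to $\mathcal R$. The costs converge, by the convergence of integrals in
the proof of Lemma~\ref{basic}(ii) and uniform integrability. So $J$ is
continuous on a compact set of laws. The $n$-step paths form a closed subset of
$\mathcal V$, which gives the statement for $\mathcal U_n$.

Suppose that $R$ is not completely-$\mathcal S$. By the theorem of the
alternative, there are $I$ and $\ell\in\RR_+^I\setminus\{0\}$ with
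$R_{II}^*\ell\le0$. Let $x_i=0$ for $i\in I$ and $x_i=1$ otherwise. Until a
face outside $I$ is reached, a solution would satisfy
$0\le\ell\cdot X_I\le\ell\cdot M_I$. This is impossible, because $M$ is a
Brownian motion. \qed

\subsection{Proof of Corollary \ref{C1}}

Take an optimal relaxed control. The set in \textbf{(A.3)} is closed and convex,
so it contains $(b,\Sigma,f)(t,X_t,\cL_{X_t},q_t)$. Measurable selection, as in
\cite{HL}, gives a progressive $A$-valued process $u$ with the same drift and
covariance, and with no larger running cost. On an extension of the space,
$(X,K,u)$ is the required strict control. \qed

\subsection{Proof of Theorem \ref{T2}}

We first prove a comparison principle for systems in a domain $D_{I_0}$, with
$I_0$ arbitrary. The dependence on the law is restored at the end.

Fix $\Lambda\ge1$. A system $(b,\Sigma)$ is \emph{regular} if it is uniformly
continuous and $\Lambda$-Lipschitz in $x$, with $|b|\le\Lambda$ and
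$\Lambda^{-1}\mathrm{Id}\le\Sigma\le\Lambda\,\mathrm{Id}$. From now on all
systems are regular. Put $\|(t,x)\|=\max(|t|^{1/2},|x|)$. The \emph{cylinder}
$Q_r(z)$ is the closed ball of radius $r$ in $\RR\times D_{I_0}$. A process
\emph{leaves} it on reaching distance $r$ from $z$. The dilation that takes a
radius $r\le1$ to $1$ preserves regularity. For stopping times
$\theta\le\tau\le\theta+10$ and $p\ge1$, Lemma~\ref{A1} gives
\begin{equation}\label{mom}
\E\Big[\sup_{\theta\le t\le\tau}\|Z_t-Z_\theta\|^p+|K_\tau-K_\theta|^p\Big]
\le C_p\,\E(\tau-\theta)^{p/2}.
\end{equation}
In particular, the mean time needed to leave $Q_r(z)$ from $z$ is at least
$r^2/C$ for $r\le1$.

A \emph{test cost} on $[0,h]$, where $h\le1$, is an additive functional
\[
\cC_{s,t}=\sum_j\big[\psi_j(X)\big]_{[s,t]\cap[0,t_j]}
+\int_{[s,t]\cap[0,h]}\big(\bar f(Z_r,q_r)\,dr+\bar c(Z_r)\cdot dK_r\big).
\]
Here the bracket is the increment over the indicated interval. The sum is
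finite, $t_j\in[0,h]$, and $\sum_j\mathrm{Lip}(\psi_j)\le1$. The function
$\bar f$ is continuous, bounded by $1$ and $1$-Lipschitz in $x$. The function
$\bar c$ is $C^3$, with derivatives of orders $0$ to $3$ bounded by $1$. By
\eqref{mom},
\begin{equation}\label{small}
\E|\cC_{s,\tau}|\le C\sqrt{(t-s)\wedge h}\qquad\text{if }s\le\tau\le t.
\end{equation}
For $z=(s,x)$, let $V(z)$ be the minimum of $\E\,\cC_{s,\infty}$ over the
$S$-processes starting at $z$. Then $|V|\le C\sqrt h$, and $V=0$ for $s\ge h$.
For bounded stopping times,
\begin{equation}\label{dpp}
V(z)\le\E[\cC_{s,\tau}+V(Z_\tau)],\quad\text{with equality for optimal processes.}
\end{equation}

Let $S'$ be a second system. A \emph{subsolution for $S'$} is a bounded upper
semicontinuous function $v$ on $[0,\infty)\times D_{I_0}$, zero for $s\ge h$,
with the following property. For all $z=(s,x)$, $t>s$ and $q\in\mathcal P(A)$,
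there is \emph{at least one} $S'$-process from $z$ with constant control $q$
such that
\begin{equation}\label{sub}
v(z)\le\E[\cC_{s,t}+v(Z_t)].
\end{equation}

\begin{proposition}\label{comp}
There are $h_0,\delta_0,C_0>0$, depending only on $R,A,\Lambda$ and the modulus
of continuity of $S$, with the following property. If $h\le h_0$ and
$\delta:=\|S-S'\|_\infty\le\delta_0$, then for every test cost, every
subsolution for $S'$ satisfies
\[
v\le V+C_0\,\delta\sqrt h.
\]
\end{proposition}

The proof is run twice. In the \emph{first round}, $S=S'=(0,\Sigma_0)$, where
$\Sigma_0$ depends on the action only, and the constants may depend on
$\Sigma_0$. In the \emph{second round}, $S$ and $S'$ are arbitrary. The second
round uses the outcome of the first only in Lemma~\ref{decay}.

\begin{lemma}\label{holder}
\begin{enumerate}
\item[(i)] For each $r\in(0,1]$ there is $\kappa>0$ such that every process
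from any $z$ reaches, with probability at least $\kappa$ and before leaving
$Q_r(z)$, a point at distance at least $\kappa$ from all faces.
\item[(ii)] Let $\varphi$ be Borel and locally bounded, and let $\eps\ge0$.
Suppose that from each $z=(s,x)$ there start processes $Z^+$ and $Z^-$ with
\[
\pm\big(\varphi(z)-\E\varphi(Z^\pm_\tau)\big)\le\eps\sqrt{t-s}
\]
for all $t$ and all stopping times $s\le\tau\le t$. Then
\[
\osc_{Q_\rho(z)}\varphi\le C(\rho/r)^\gamma\big(\osc_{Q_r(z)}\varphi+\eps r\big),
\qquad \rho\le r\le1,
\]
where $C$ and $\gamma\in(0,1)$ depend only on $R$ and $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply It\^o's formula to $\phi(X^i)$, where $\phi'(y)=y\wedge\kappa$. With
\eqref{mom} this gives $\E\int_s^{s+1}\one_{\{X^i_t\le\kappa\}}dt\le C\kappa$.
Let $\theta$ be the hitting time in the statement, and $\tau$ the time of
leaving $Q_r(z)$. Then
\[
r^2/C\le\E(\tau-s)\le C\kappa+r^2\PP(\theta<\tau),
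\]
and it suffices to take $\kappa$ small.

(ii) Rescale to $r=1$, and let $(t_0,x_0)$ be the centre. Let $B$ be the ball of
radius $1/(4\sqrt d)$ around $x_0+(1,\dots,1)/(2\sqrt d)$, and let
$\Gamma_0=[t_0+\frac12,t_0+\frac34]\times B$. Apply (i) with radius $1/8$, and
then Lemma~\ref{A2}(ii) in the interior of $D_{I_0}\cap\{|x-x_0|<1\}$. We find
that a process from $Q_{1/8}$ hits any compact $\Gamma\subset\Gamma_0$ with
$|\Gamma|\ge|\Gamma_0|/3$ before leaving $Q_1$, with probability at least
$1/C$.

On some such $\Gamma$, $\varphi$ stays on one side of the midpoint of its range
over $Q_1$. If it stays below, stop $Z^+$ when it hits $\Gamma$ or leaves $Q_1$.
Otherwise do so with $Z^-$. In both cases
\[
\osc_{Q_{1/8}}\varphi\le(1-1/C)\osc_{Q_1}\varphi+2\eps.
\]
Iteration proves the claim.
\end{proof}

Fix a covariance $\Sigma_0$ that depends on the action only, and a set $I$ with
$|I|\ge2$. A \emph{model process} is a $(0,\Sigma_0)$-process in $D_I$. The
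class of model processes is invariant under parabolic dilations, and under
translations along the edge $E_I=\{(t,x):x_I=0\}$. Write $Y=X_I$, and let
$T_\rho$ be the first time at which $|Y|=\rho$. By Lemma~\ref{A1} there is
$\ell\in\RR_+^I$ with $R_{II}^*\ell>0$. Since $\ell\cdot Y\ge\ell\cdot M_I$, the
time $T_\rho$ is finite when the initial value of $|Y|$ is at most $\rho$. Define
\[
p(N)=\inf\PP(T_N<T_0),\qquad \alpha_*=\inf_{N>1}\frac{\log(1/p(N))}{\log N},
\]
where the first infimum runs over all model processes starting with $|Y|=1$.
Thus $\alpha_*\ge0$, and $p(N)\le N^{-\alpha_*}$ for all $N>1$.

An \emph{entire solution} is a continuous function $w$ on $\RR\times D_I$, of at
most linear growth in $\|z\|$, with two properties. First, $w(Z)$ is a
submartingale for every model process. Second, from each point, it is a
martingale for some model process. By Lemmas~\ref{holder} and~\ref{basic},
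entire solutions with a common growth bound are precompact for locally uniform
convergence, and their limits are entire solutions.

\begin{lemma}\label{liouville}
There is $\beta\in(\alpha_*,1)$ such that every entire solution that is
$O(\|z\|^\beta)$ at infinity is constant.
\end{lemma}

\begin{proof}
\textbf{Step 1: a criterion.} Let $F\ge0$ be continuous on $\RR_+^I$, with
$F(0)=0$ and $F(y)\le C|y|^\nu$ for $|y|\ge1$. Suppose that for some $N>1$, all
model processes starting with $|y|=\rho\ge1$ satisfy
\begin{equation}\label{gain}
\E F(Y_{T_{N\rho}\wedge T_0})\ge F(y)+\rho^\nu/C.
\end{equation}
We claim that $\alpha_*<\nu$. For a model process starting with $|y|=1$, put
$a_n=N^{n\nu}\PP(T_{N^n}<T_0)$. Summing \eqref{gain} over the scales gives
\[
Ca_n\ge\E F(Y_{T_{N^n}\wedge T_0})\ge C^{-1}\sum_{j<n}a_j,\qquad a_0=1.
\]
So $a_n\to\infty$, uniformly over the processes. Hence $p(N^n)>N^{-n\nu}$ for
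large $n$, as claimed.

\textbf{Step 2: $\alpha_*<1$.} Take $F(y)=\ell\cdot y$, $\nu=1$ and $N=2$. By
scaling, it suffices to bound $\E|K_{T_2\wedge T_0}|$ from below for processes
starting at time $0$ with $|y|=1$. Since $|I|\ge2$, a path on the unit sphere of
$\RR^I$, of speed at most $\pi$, leads in unit time from $y$ to a point with one
coordinate equal to $-1$. By Lemma~\ref{A2}(i), $y+M_I$ stays within $1/4$ of
this path with probability at least $1/C$. On this event $|R_{II}K_I|$ must
exceed $1/4$ by time $T_2\wedge T_0$. Otherwise $Y$ would stay within $1/2$ of
the path up to time $1$, and would leave $\RR_+^I$. This proves the bound.

\textbf{Step 3: invariance along the edge.} Let $w$ be an entire solution that
is $O(\|z\|^\nu)$ with $\nu<1$. Fix $\zeta\in E_I\setminus\{0\}$ and put
$\varphi=w(\cdot+\zeta)-w$. This is a submartingale along a process that makes
$w$ a martingale. It is a supermartingale along one that makes $w(\cdot+\zeta)$
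a martingale. So Lemma~\ref{holder}(ii) applies with $\eps=0$, and at all scales
by dilation.

Let $m(\rho)=\sup_{Q_\rho(0)}|\varphi|$, $\vartheta\in(0,1)$ and
$n=\lfloor\vartheta\rho/\|\zeta\|\rfloor$. For large $\rho$ and
$z\in Q_\rho(0)$, telescoping gives
\[
|\varphi(z)|\le\frac{|w(z+n\zeta)-w(z)|}{n}+\osc_{Q_{\vartheta\rho}(z)}\varphi
\le C_{\vartheta,\zeta,w}\,\rho^{\nu-1}+C\vartheta^\gamma m(2\rho).
\]
Choose $C\vartheta^\gamma\le1/4$ and iterate, using $m(\rho)=O(\rho)$. We get
$m(\rho)=O(\rho^{\nu-1})$, so $\varphi=0$. Thus $w$ depends on $y=x_I$ only.

\textbf{Step 4: a solution of critical growth.} Suppose that the lemma is false.
For large $n$ there is then an entire solution $w_n(y)\not\equiv0$ with
$w_n(0)=0$ and $w_n=O(|y|^{\alpha_*+1/n})$. Rescale it at a point $\rho\ge1$
that maximizes $\rho^{-\alpha_*-2/n}\sup_{|y|\le\rho}|w_n|$, normalize, and take
a limit. We obtain an entire solution $w(y)$ with
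\[
w(0)=0,\qquad \sup_{|y|\le1}|w|=1,\qquad
\sup_{|y|\le\rho}|w|\le\rho^{\alpha_*}\quad(\rho\ge1).
\]

We shall use the following consequence of Lemmas~\ref{holder}(i)
and~\ref{A2}(ii). Let $B$ be a closed ball in $(0,\infty)^I\cap\{|y|<N\}$. The
probability of hitting $B$ before $T_0\wedge T_N$ is bounded below, uniformly
over model processes with $Y$ starting in a compact subset of $\{0<|y|<N\}$.
From $y=0$, every model process hits $B$ before $T_N$ with positive probability.

It follows that a nonzero entire solution of the variable $y$ that vanishes at
$0$ takes both signs. If it were nonpositive, the submartingale property from
$0$ would fail. If it were nonnegative, no process from $0$ would make it a
martingale.

\textbf{Step 5: the contradiction.} Fix a ball on which $w\ge1/C$. For large
$\rho$, take a model process starting with $|y|=1$ such that
$\PP(T_\rho<T_0)\le2\rho^{-\alpha_*}$. It hits the ball before
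$T_\rho\wedge T_0$ with probability at least $1/C$. Since $w^+(Y)$ is a
submartingale,
\[
1/C\le\E\,w^+(Y_{T_\rho\wedge T_0})\le2\rho^{-\alpha_*}\sup_{|y|\le\rho}w^+.
\]
So, for some $\rho_0$, the functions $w_\rho=\rho^{-\alpha_*}w(\rho\,\cdot)$,
$\rho\ge\rho_0$, have a compact closure that does not contain $0$. Every element
of this closure takes both signs. By compactness there are $N>1$, $\kappa>0$ and
finitely many pairs of closed balls $B^\pm\subset(0,\infty)^I\cap\{|y|<N\}$ with
the following property: each $w_\rho$ is negative on $B^-$ and at least $\kappa$
on $B^+$, for one of these pairs.

Start a model process with $|y|=1$, and let $\tau=T_N\wedge T_0$. Let $\theta$ be
the hitting time of $B^-$, and $\theta'$ the next hitting time of $B^+$. Using
the submartingale property twice,
\[
\E\,w_\rho^+(Y_\tau)-w_\rho^+(y)
\ge\E\big[w_\rho^+(Y_\tau)-w_\rho^+(Y_{\theta\wedge\tau})\big]
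=\E\big[w_\rho^+(Y_\tau);\theta<\tau\big]
\ge\kappa\,\PP(\theta'<\tau)\ge1/C.
\]
This is \eqref{gain} for $F=w_{\rho_0}^+$ and $\nu=\alpha_*$. Step 1 gives
$\alpha_*<\alpha_*$, which is absurd.
\end{proof}

Fix $\alpha\in(\alpha_*,\beta)$. Both exponents depend on $\Sigma_0$ and $I$. A
cylinder is \emph{$\eta$-flat} if its radius is at most $\eta\le1$ and, on it,
the covariances of $S$ and $S'$ are within $\eta$ of $\Sigma_0$ for every
action. The constants in the next two lemmas depend only on
$R,\Lambda,\Sigma_0$ and $I$.

\begin{lemma}\label{count}
There are $\eta,C>0$ with the following property. Let $Q_{2r}(z_0)$ be
$\eta$-flat and meet exactly the faces in $I$, and let $\rho>0$. The points of
$F=Q_r(z_0)\cap\{|x_I|\le\rho\}$ visited by any $S'$-process can be covered by a
random number $\mathcal N$ of cylinders of radius $C\rho$, with
$\E\mathcal N\le C(1+r/\rho)^\alpha$.
\end{lemma}

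\begin{proof}
Choose $1<N<N'$ with $p(N')>N^{-\alpha}$. We claim that there are $L\ge2$ and
$\eta>0$ for which the following holds. Suppose that $Q_{L\lambda}(z)$ lies in a
cylinder as in the statement, and consider an $S'$-process from $z$.
\begin{enumerate}
\item[(a)] If $|x_I|\le\lambda$, then with probability at least $1/2$, $|Y|$
reaches $\lambda$ before $Z$ leaves $Q_{L\lambda}(z)$.
\item[(b)] If $|x_I|=\lambda$, then with probability at least $N^{-\alpha}$,
$|Y|$ reaches $N\lambda$ before it falls to $\lambda/L$ and before $Z$ leaves
$Q_{L\lambda}(z)$.
\end{enumerate}
Otherwise, take counterexamples with $L=n$ and $\eta=1/n$. Translate them along
$E_I$ and rescale to $\lambda=1$. A subsequence converges to a model process.
For fixed $L$, the event that $|Y|$ exceeds $N$ before falling to $1/L$ and
before $Z$ leaves $Q_L$ is open in path space. These events increase with $L$,
and their union contains $\{T_{N'}<T_0\}$. The portmanteau theorem thus excludes
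a failure of (b). A failure of (a) is excluded in the same way, since
$T_2<\infty$.

If $L^2\rho>r/2$, one cylinder suffices. Otherwise, let $\theta_1$ be the first
visit to $F$. Let $\tau_m$ be the first time after $\theta_m$ at which
$|Y|=L\rho$ or $Z$ leaves $Q_{L^2\rho}(Z_{\theta_m})$. Let $\theta_{m+1}$ be the
first visit to $F$ from time $\tau_m$ on. We take $\mathcal N$ to be the number
of finite $\theta_m$, and cover by the cylinders $Q_{L^2\rho}(Z_{\theta_m})$.

Let $k\ge0$ be maximal with $L^2\rho(1+\sum_{j<k}N^j)\le r/2$, so that $N^k$ is
comparable to $r/\rho$. On $\{\theta_m<\infty\}$, apply (a) with
$\lambda=L\rho$, and then (b) $k$ times. With conditional probability at least
$\frac12N^{-k\alpha}$, $|Y|$ climbs to $N^kL\rho$ before $\theta_{m+1}$, while
$Z$ stays in $Q_{2r}(z_0)$. Each climb moves $X$ by at least $r/C$. The climbs
occur in disjoint subintervals of a time window of length $8r^2$. By \eqref{mom}
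with $p=2$, their expected number is at most $C$. Hence
$\E\mathcal N\le CN^{k\alpha}$.
\end{proof}

We measure the oscillation of $V$ by the continuous function
\[
\omega(z,\rho)=\rho+\sup_{\lambda\ge1}\lambda^{-1}\osc_{Q_{\lambda\rho}(z)}V.
\]
It is nondecreasing in $\rho$, while $\omega(z,\rho)/\rho$ is nonincreasing.
Also $\omega(z',\rho)\le2\omega(z,\rho)$ if $\|z-z'\|\le\rho$, and
$\omega(z,\rho)\le\rho+C\sqrt h$.

\begin{lemma}\label{decay}
There are $\eta,C>0$ such that, if $z\in E_I$ and $Q_r(z)$ is $\eta$-flat and
meets only the faces in $I$, then
\[
\omega(z,\rho)\le C(\rho/r)^\beta\omega(z,r)\qquad(\rho\le r).
\]
\end{lemma}

\begin{proof}
Let $\phi(\rho)=\rho^{-\beta}\omega(z,\rho)$. It is enough to find $\eta$ and
$N$ such that
\[
\phi(\rho)\le\tfrac12\sup_{[\rho,r]}\phi\qquad\text{for }\rho\le r/N.
\]
Indeed, this implies
$\sup_{[\rho,r]}\phi\le\sup_{[r/N,r]}\phi\le(N/r)^\beta\omega(z,r)$.

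Suppose that this fails for $\eta=1/n$ and $N=n$, for every $n$, with data
indexed by $n$. Put
\[
m_n=\rho_n^\beta\sup_{[\rho_n,r_n]}\phi_n,\qquad
w_n(t,x)=\frac{V_n(z_n+(\rho_n^2t,\rho_nx))-V_n(z_n)}{m_n}.
\]
We have $\omega_n(z_n,\lambda\rho_n)\le m_n\lambda^\beta$ for
$1\le\lambda\le n$. Therefore
\[
\rho_n/m_n\le n^{\beta-1},\qquad
\osc_{Q_\lambda(0)}w_n\le\max(\lambda^\beta,n^{\beta-1}\lambda)\quad(\lambda\ge1).
\]
Since $\omega_n(z_n,\rho_n)>m_n/2$, for large $n$ the oscillation of $w_n$ on
$Q_\lambda(0)$ exceeds $1/3$ when $\lambda=3^{1/(1-\beta)}$. By \eqref{small},
\eqref{dpp} and Lemma~\ref{holder}(ii), a subsequence of $(w_n)$ converges
locally uniformly on $\RR\times D_I$. The limit $w$ is nonconstant and
$O(\|z\|^\beta)$. We show that it is an entire solution, contrary to
Lemma~\ref{liouville}.

The rescaled costs tend to $0$ by \eqref{small}, and rescaled processes converge
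along subsequences to model processes. Passing to the limit in \eqref{dpp}, we
find from each $z$:
\begin{enumerate}
\item[(a)] a model process with $w(z)=\E w(Z_t)$ for all $t$;
\item[(b)] for each $q\in\mathcal P(A)$, a model process with constant control
$q$ and $w(z)\le\E w(Z_t)$ for all $t$.
\end{enumerate}
It remains to prove that $w(z)\le\E w(Z_t)$ for \emph{every} model process from
$z=(s,x)$, at least when $t-s$ is below a fixed constant. By conditioning,
$w(Z)$ is then always a submartingale, and it is a martingale in case (a).

In the first round, any model process, scaled back and stopped on leaving
$Q_{r_n}(z_n)$, is a stopped $S$-process. So the inequality is a limit of
\eqref{dpp}.

In the second round, translate time so that $s=0$, and let $t$ be small enough
for the first round to apply to $(0,\Sigma_0)$ in $D_I$ with $h=t$. Let
$\psi\ge w(t,\cdot)$ be Lipschitz. The increment of $\psi(X)$ over $[0,t]$ is a
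multiple of a test cost. Let $V^\psi$ be its value function for model processes.
Define $v=\max(w-\psi,V^\psi)$ up to time $t$, and $v=0$ afterwards. By (b) and
\eqref{dpp}, $v$ is bounded and continuous, and is a subsolution for
$(0,\Sigma_0)$. The first round gives $v\le V^\psi$. So $w(z)\le\E\psi(X_t)$ for
every model process from $z$. Now let $\psi$ decrease to $w(t,\cdot)$.
\end{proof}

Let $e(x)$ be the second smallest of the coordinates $x_i$, $i\in I_0$, with
$e=\infty$ if $|I_0|\le1$. It is comparable to the distance from $x$ to the
union of the edges.

\begin{lemma}\label{edges}
There are $h_0,\delta_0,\kappa,C>0$, with the dependence allowed in
Proposition~\ref{comp}, such that the following holds for $h\le h_0$ and
$\delta\le\delta_0$. Every $S'$-process starting at a time $s\in[0,2h]$ satisfies
\[
\frac1{\rho^2}\,\E\int_s^{2h}\one_{\{e(X_t)\le\rho\}}\,\omega(Z_t,\rho)\,dt
\le C\sqrt h\,\Big(\frac\rho{\sqrt h}\Big)^\kappa,\qquad 0<\rho\le9\sqrt h.
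\]
\end{lemma}

\begin{proof}
Fix $\Sigma_0$. Choose $\eta$ as in Lemmas~\ref{count} and~\ref{decay}, and
$0<\kappa<\beta-\alpha$, simultaneously for all $I$. We claim that, if
$Q_{2r}(z_0)$ is $\eta$-flat and $\rho\le r$, every $S'$-process satisfies
\begin{equation}\label{loc}
\frac1{\rho^2}\,\E\int\one_{\{Z_t\in Q_r(z_0),\,e(X_t)\le\rho\}}\,
\omega(Z_t,\rho)\,dt\le C(\rho/r)^\kappa\omega(z_0,r).
\end{equation}
We use induction on the size of the set $I$ of faces met by $Q_{2r}(z_0)$. If
$|I|\le1$, the left side is zero.

Let $|I|\ge2$. Put $r_j=2^j\rho$ and $\lambda_j=12\sqrt d\,r_j$, and define
\[
F_0=Q_r(z_0)\cap\{|x_I|\le\lambda_0\},\qquad
F_j=Q_r(z_0)\cap\{\lambda_j/2\le|x_I|\le\lambda_j\}\quad(j\ge1).
\]
These sets cover $Q_r(z_0)$. On that cylinder $|x_I|\le3\sqrt d\,r$, so for
$j\ge1$ the set $F_j$ is empty unless $r_j\le r/2$. Cover $F_j$ by the pieces
$F_j\cap Q_{r_j}(z)$, where $z$ runs over a maximal $r_j$-separated subset of
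$F_j$. We make three observations.

First, a piece contributes to the left side of \eqref{loc} at most
$C(\rho/r_j)^\kappa\omega(z,r_j)$ times the probability that it is visited. For
$j=0$ this is immediate. For $j\ge1$, the cylinder $Q_{2r_j}(z)$ lies in
$Q_{2r}(z_0)$, and it misses a face of $I$ because some coordinate $x_i$ of $z$,
$i\in I$, is at least $6r_j$. So the induction hypothesis applies after
conditioning at the first visit.

Second, the expected number of pieces of $F_j$ that are visited is at most
$C(r/r_j)^\alpha$. This follows from Lemma~\ref{count}, since a cylinder of
radius $C\lambda_j$ meets a bounded number of pieces.

Third, $\omega(z,r_j)\le C(r_j/r)^\beta\omega(z_0,r)$. If $\lambda_j\le r/2$,
apply Lemma~\ref{decay} in the cylinder of radius $r/2$ around the projection of
$z$ on $E_I$. Otherwise $r_j$ is comparable to $r$, and the bound is immediate.

The left side of \eqref{loc} is therefore at most
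\[
C\omega(z_0,r)\sum_{j:\,r_j\le r}(\rho/r_j)^\kappa(r_j/r)^{\beta-\alpha}
\le C(\rho/r)^\kappa\omega(z_0,r).
\]
This completes the induction.

In the first round every small cylinder is flat. In the second, the covariances
of $S$ at the various points $z$, as functions of the action, lie in a compact
set determined by $\Lambda$ and the modulus of continuity. Cover this set by
finitely many balls with centres $\Sigma_0$ and radii $\eta(\Sigma_0)/3$. For
small $h_0$ and $\delta_0$, every cylinder of radius $2\sqrt h$ is then flat for
one of these centres.

Now cut the path each time it has moved by $\sqrt h$ in the parabolic distance.
By \eqref{mom}, the expected number of segments before time $2h$ is at most $C$.
Apply \eqref{loc} with $r=\sqrt h$ at the start of each segment. This proves the
lemma for $\rho\le\sqrt h$. For larger $\rho$, use $\omega\le C\sqrt h$.
\end{proof}

Away from the edges, pathwise methods are available.

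\begin{lemma}\label{face}
Let $v$ be a subsolution for $S'$. Let $z=(s,x)$ with $s\ge0$, let $r\le1$, and
suppose that $Q_{4r}(z)$ meets at most one face. There are an $S'$-process $Z'$
from $z$ and a stopping time $\tau$, no later than the time at which $Z'$ leaves
$Q_r(z)$, such that $\E(\tau-s)\ge r^2/C$ and
\[
(v-V)(z)\le\E(v-V)(Z'_\tau)+C\delta\,\omega(z,r).
\]
\end{lemma}

\begin{proof}
On $Q_{4r}(z)$ the domain agrees with a set $H$, which is a half-space
$\{x_i\ge0\}$ or $\RR^d$. The Skorokhod map of $H$ is Lipschitz, since
$R_{ii}>0$. So equations in $H$ with Lipschitz coefficients have unique strong
solutions.

\textbf{Step 1: comparing costs.} Let an $S$-process $X$ and an
$\tilde S$-process $\tilde X$ use the same control and stay in $Q_{2r}(z)$ on
$[s',\tau]$. Then
\begin{equation}\label{cdiff}
\big|\E[\cC_{s',\tau}-\tilde\cC_{s',\tau}]\big|
\le C\sup_{t\ge s'}\E|X_{t\wedge\tau}-\tilde X_{t\wedge\tau}|
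+Cr^2\|S-\tilde S\|_\infty.
\end{equation}
This is clear for the terms with $\psi_j$ and $\bar f$. For the boundary term,
put $\chi=x_i\bar c_i/R_{ii}$. On the face, its derivative along the $i$th
column of $R$ is $\bar c_i$. By It\^o's formula, $\E\int\bar c_i\,dK^i$ is the
expected increment of $\chi(Z)$ minus
\[
\E\int\Big(\partial_t\chi+b\cdot\nabla\chi
+\tfrac12\operatorname{tr}(\Sigma\nabla^2\chi)\Big)dt.
\]
Both $\chi$ and this integrand are Lipschitz in $x$ on the cylinder, which gives
\eqref{cdiff}.

\textbf{Step 2: a Lipschitz bound.} We show that for
$(s',y),(s',\tilde y)\in Q_r(z)$,
\begin{equation}\label{lip}
|V(s',y)-V(s',\tilde y)|\le C|y-\tilde y|\,\omega(z,r)/r.
\end{equation}
Use linear coordinates in which the reflection in $H$ is normal; this changes
only the constants. Write $\Sigma(\cdot,q)=\nu\,\mathrm{Id}+\varsigma^2$, where
$\nu$ is half the ellipticity constant. Then $\varsigma$ is Lipschitz in $x$.

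Take an optimal process $X$ from $(s',y)$. On an extension of the space,
$dM=\sqrt\nu\,dW+\varsigma\,dW'$ with independent Brownian motions $W,W'$. Let
$\tilde X$ start from $\tilde y$ with the same control and the same $W'$, but
with $dW$ replaced by $(\mathrm{Id}-2\mathsf n\mathsf n^*)\,dW$. Here
$\xi=|X-\tilde X|$ and $\mathsf n=(X-\tilde X)/\xi$. Stop at the first time
$\tau$ at which the processes meet or one of them leaves $Q_{2r}(z)$.

Normal reflection in a half-space does not increase $\xi$. So It\^o's formula
gives $d\xi\le C\xi\,dt+dN$, where $N$ is a martingale with
$d\langle N\rangle\ge4\nu\,dt$. Hence $\E\xi_{t\wedge\tau}\le C\xi_{s'}$. Choose
$L$ so that $\xi\le Lr$ up to $\tau$. It\^o's formula for the increasing concave
function $\xi(2Lr-\xi)$ then gives $\E(\tau-s')\le Cr\xi_{s'}$. By \eqref{mom},
\[
\PP(\xi_\tau>0)\le Cr^{-2}\E(\tau-s')\le C\xi_{s'}/r.
\]
Now \eqref{dpp} and \eqref{cdiff} give
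$V(s',\tilde y)-V(s',y)\le C\xi_{s'}(1+r^{-1}\osc_{Q_{2r}(z)}V)$. By symmetry,
\eqref{lip} follows.

\textbf{Step 3: the coupling.} Take an optimal $S$-process $(X,K,q)$ from $z$,
and write $dM=\Sigma(Z,q)^{1/2}dW$. Let $X'$ solve the equation for $S'$ in $H$
with the same $z$, $q$ and $W$. Let $\tau$ be the first time at which $Z$ or
$Z'$ leaves $Q_r(z)$. Then $\E(\tau-s)\ge r^2/C$ by \eqref{mom}, and Gronwall's
lemma gives $\E\sup_{[s,\tau]}|X-X'|\le C\delta r$. By \eqref{dpp},
\eqref{cdiff} and \eqref{lip},
\begin{equation}\label{up}
\E[\cC'_{s,\tau}+V(Z'_\tau)]\le V(z)+C\delta\,\omega(z,r).
\end{equation}

\textbf{Step 4: from constant controls to $q$.} Extend $v$ by $0$ outside the
domain. Let $z'\in Q_{2r}(z)$ have time $s'\ge s$, and fix a constant control.
The process in \eqref{sub} from $z'$ agrees with the strong solution $\hat Z$ in
$H$ until it leaves $Q_r(z')$. By \eqref{mom}, this happens within a short time
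$\Delta$ with probability $O(\Delta^2)$. Thus
\begin{equation}\label{one}
v(z')\le\E[\hat\cC_{s',s'+\Delta}+v(\hat Z_{s'+\Delta})]+O(\Delta^{3/2}),
\end{equation}
uniformly in $z'$ and in the constant control.

On each interval of the grid $s+\Delta\mathbb N$ after the first, let $q^\Delta$
be the average of $q$ over the preceding interval. On the first, give it any
fixed value. Then $q^\Delta\to q$ in $dt\otimes d\PP$-measure as $\Delta\to0$.
So the solution $(X^\Delta,K^\Delta)$ for $S'$ in $H$, driven by $W$ and
$q^\Delta$, converges to $(X',K')$ in $L^2$, locally uniformly in time.

Let $\tau_\Delta$ be the first grid time that is at least $\tau$ or at which
$Z^\Delta\notin Q_{2r}(z)$. Then $\tau_\Delta\to\tau$ in probability. Apply
\eqref{one} conditionally at the grid times before $\tau_\Delta$, and sum. The
total error is $O(\Delta^{1/2})$. Upper semicontinuity of $v$ and Fatou's lemma
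give
\[
v(z)\le\E[\cC'_{s,\tau}+v(Z'_\tau)].
\]
Combine this with \eqref{up}, and continue $Z'$ after $\tau$ as an $S'$-process
in $D_{I_0}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{comp}]
Let $0<\eps<\sqrt h$, and put
\[
r(z)=\min\big(\sqrt h,\max(\eps,e(x)/8)\big),\qquad
G(z)=\big(\delta+\one_{\{e(x)\le9\eps\}}\big)\frac{\omega(z,r(z))}{r(z)^2}.
\]
The function $G$ is bounded and upper semicontinuous. We claim that from each
$z$ with $0\le s<h$ there are an $S'$-process and a stopping time $\tau\le2h$
such that $\E(\tau-s)\ge\eps^2/C$ and
\begin{equation}\label{move}
(v-V)(z)\le\E(v-V)(Z_\tau)+C_1\E\int_s^\tau G(Z_t)\,dt.
\end{equation}

If $e(x)>8\eps$, use Lemma~\ref{face} with $r=r(z)$. The error is at most
$C\delta\,\omega(z,r(z))$. If $e(x)\le8\eps$, then $r(z)=\eps$, and we use
\eqref{sub} with any $q$ and $\tau=s+\eps^2$. By \eqref{mom} and \eqref{small},
the error is now at most
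\[
\E|\cC_{s,\tau}|+\E|V(Z_\tau)-V(z)|\le C\omega(z,\eps).
\]
In both cases the error is at most $Cr(z)^2\inf_{Q_{r(z)}(z)}G$. Also, the mean
time spent in $Q_{r(z)}(z)$ before $\tau$ is at least $r(z)^2/C$. This proves
\eqref{move}.

Let $\Xi(z)$ be the supremum of $\E\int_s^{2h}G(Z_t)\,dt$ over the
$S'$-processes from $z$. Split the integral according to the dyadic size of
$r(Z_t)$, noting that $e\le8r$ wherever $r<\sqrt h$. Lemma~\ref{edges} gives
\[
0\le\Xi\le C\sqrt h\,\big(\delta+(\eps/\sqrt h)^\kappa\big).
\]
For $\vartheta>0$, consider the bounded function
$U=v-V-C_1\Xi-\vartheta(2h-s)$ on $[0,2h]\times D_{I_0}$. It is nonpositive for
$s\ge h$. For $s<h$, \eqref{move} and dynamic programming for $\Xi$ give
\[
U(z)\le\E U(Z_\tau)-\vartheta\eps^2/C\le\sup U-\vartheta\eps^2/C.
\]
Hence $\sup U\le0$. Letting $\vartheta$ and $\eps$ tend to $0$ completes the
proof in each round.
\end{proof}

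\begin{proof}[Proof of Theorem~\ref{T2}]
Let $\mu^*$ be the flow of $\pi$, and write
$\mathsf d(\mu,\mu')=\sup_tW_1(\mu_t,\mu'_t)$. By \textbf{(A.4)} there is
$\Lambda$ such that all the systems $S^\mu$ are regular and
$\|S^\mu-S^{\mu'}\|_\infty\le\Lambda\,\mathsf d(\mu,\mu')$. The systems defined
by the restrictions of $\mu^*$ to subintervals have a common modulus of
continuity. With the corresponding constants of Proposition~\ref{comp}, fix
$h=2^{-k}T\le h_0\wedge1$ such that $C_0\Lambda\sqrt h\le1/4$. Fix also
$\bar f,\bar c$ as in a test cost.

\textbf{Step 1: frozen flows.} Consider one of the $2^k$ consecutive intervals
of length $h$, and relabel it $[0,h]$. Let $\nu_n\to\mu^*_0$ weakly, with
uniformly bounded moments of each order. For the law $P$ of a process, put
\[
\Phi(P)=\E\int_0^h(\bar f\,dt+\bar c\cdot dK).
\]
A star denotes the value of a functional under $\pi$.

Let $\mathcal M$ be the set of flows on $[0,h]$ with fourth moments at most $L$
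and with $W_1(\mu_s,\mu_t)\le L|t-s|^{1/2}$. Choose $L$ so that it contains
$\mu^*$ and the flows of all processes starting from the laws $\nu_n$. For
$0<\eps\le\delta_0/\Lambda$, let
$\mathcal M_\eps=\{\mu\in\mathcal M:\mathsf d(\mu,\mu^*)\le\eps\}$. These sets
are convex and compact for $\mathsf d$, which is induced by a norm.

We claim that for large $n$, every $\mu\in\mathcal M_\eps$ admits an
$S^\mu$-process from $\nu_n$, with an $n$-step control, such that
\begin{equation}\label{target}
\text{its flow lies in }\mathcal M_\eps\quad\text{and}\quad|\Phi-\Phi^*|\le\eps.
\end{equation}
By Kantorovich duality and compactness, there are finitely many times $t_j$ and
$1$-Lipschitz functions $\psi_j$ such that
\[
\mathsf d(\mu,\mu^*)\le\max_j\int\psi_j\,d(\mu_{t_j}-\mu^*_{t_j})+\eps/2
\qquad(\mu\in\mathcal M).
\]
Let $(\Phi_j)$ list the functionals $\E\psi_j(X_{t_j})$, together with $\Phi$
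and $-\Phi$.

Suppose that the claim fails along a subsequence, for flows $\mu^n$. The laws of
the $n$-step $S^{\mu^n}$-processes from $\nu_n$ form a convex set, on which
$\max_j(\Phi_j-\Phi_j^*)>\eps/2$. By separation in finite dimension, there is a
probability vector $\lambda^n$ such that
$\sum_j\lambda^n_j(\Phi_j-\Phi^*_j)\ge\eps/2$ on the whole set. We may assume
that $\mu^n\to\mu$ and $\lambda^n\to\lambda$. Now $\sum_j\lambda_j\Phi_j$ is the
sum of $\E\,\cC_{0,h}$, for a test cost $\cC$, and the integral of a Lipschitz
function against the initial law.

Let $V$ be the value function of $\cC$ for $S^{\mu^*}$. At grid times, let $v_n$
be its value function for $S^{\mu^n}$ with $n$-step controls. We have obtained
\begin{equation}\label{contra}
\liminf_n\int v_n(0,\cdot)\,d\nu_n\ge\E^{\pi}\cC_{0,h}+\eps/2
\ge\int V(0,\cdot)\,d\mu^*_0+\eps/2.
\end{equation}

Put $v(z)=\limsup_{n\to\infty,\,z_n\to z}v_n(z_n)$. This function is upper
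semicontinuous, and $|v(z)|\le C\sqrt{(h-s)^+}$. It is a subsolution for
$S^\mu$. To see this, fix $z$, $t$ and $q$. Take points $z_n$ that realize the
upper limit along a subsequence, and grid times $t_n\to t$. Choose deterministic
$n$-step controls converging to $q(da)\,dt$ in $\mathcal V$, by running through
finitely many actions with the appropriate frequencies. Take
$S^{\mu^n}$-processes from $z_n$ with these controls. They satisfy
\[
v_n(z_n)\le\E[\cC_{s_n,t_n}+v_n(Z^n_{t_n})].
\]
Lemma~\ref{basic}, Skorokhod's representation and Fatou's lemma give \eqref{sub}
for a subsequential limit.

Proposition~\ref{comp} now gives $v\le V+\eps/4$. Therefore
\[
\limsup_n\int v_n(0,\cdot)\,d\nu_n\le\int v(0,\cdot)\,d\mu^*_0
\le\int V(0,\cdot)\,d\mu^*_0+\eps/4.
\]
This contradicts \eqref{contra}, and proves the claim.

\textbf{Step 2: the fixed point.} For large $n$, associate with
$\mu\in\mathcal M_\eps$ the set of flows of the $n$-step $S^\mu$-processes from
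$\nu_n$ that satisfy \eqref{target}. These sets are nonempty and convex, and the
graph is closed by Lemma~\ref{basic}. The Kakutani--Fan--Glicksberg theorem
provides a fixed point. It is the flow of a solution of the McKean--Vlasov
equation on the interval, which starts from $\nu_n$, has an $n$-step control,
and satisfies \eqref{target}.

Let $\eps$ tend to $0$ slowly with $n$. The terminal laws then converge to
$\mu^*_h$, and serve as the laws $\nu_n$ for the next interval. Pasting the
$2^k$ pieces gives $\pi^n\in\mathcal U_n$ for all large $n$. Their flows converge
uniformly to $\mu^*$ in $W_1$, and hence in $W_2$ by the moment bounds. Moreover,
$\E\int_0^T(\bar f\,dt+\bar c\cdot dK)$ converges to its value under $\pi$.

\textbf{Step 3: the cost.} Let $\vartheta>0$. By truncation and mollification,
$f(t,x,\mu^*_t,a)$ and $c(t,x,\mu^*_t)$ are within $\vartheta(1+|x|^3)$ of a
multiple of a pair $(\bar f,\bar c)$ as above. Apply Steps 1 and 2 to this pair.
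The continuity of $f,c,g$, the convergence of the flows and the moment bounds
give $\limsup_n|J(\pi^n)-J(\pi)|\le C\vartheta$. A diagonal choice proves the
first assertion of the theorem.

Applied to an optimal $\pi$, this gives the equality of the values. The last
assertion follows from the compactness and continuity established in the proof
of Theorem~\ref{T1}.
\end{proof}

\section*{Appendix}

For a continuous path $w$ starting in $D$, the Skorokhod problem asks for
continuous paths $x=w+Rk$ in $D$ and $k$, where each $k^i$ starts at $0$, is
nondecreasing, and satisfies $\int x^i\,dk^i=0$.

\begin{alemma}[\cite{BEK,RW,Wi}]\label{A1}
If $R$ is completely-$\mathcal S$, then so is $R^*$. The Skorokhod problem has a
solution for every $w$. There is $C=C(R)$ such that every solution satisfies
\[
\osc_{[s,t]}x+\osc_{[s,t]}k\le C\osc_{[s,t]}w\qquad(s\le t).
\]
\end{alemma}

Applying this to $R_{II}$ gives the same existence statement and estimate in
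$D_I$.

\begin{alemma}[\cite{KS}, {\cite[Section I.8]{Ba}}]\label{A2}
Let $\xi$ be an It\^o process in $\RR^d$ starting from $x$ at time $0$, with
drift bounded by $\Lambda$ and covariance between $\Lambda^{-1}\mathrm{Id}$ and
$\Lambda\,\mathrm{Id}$. Let $\kappa>0$. Each of the following events has
probability at least a positive constant depending only on $d,\Lambda,\kappa$.
\begin{enumerate}
\item[(i)] The process stays within $\kappa$ of a given $\kappa^{-1}$-Lipschitz
path on $[0,1]$ that starts at $x$.
\item[(ii)] The process $(t,\xi_t)$ hits $\Gamma$ before $\xi$ leaves $O$. Here
$O$ is a convex open set of diameter at most $\kappa^{-1}$ containing the ball
of radius $\kappa$ around $x$, and $\Gamma\subset[\kappa,1]\times O$ is a compact
set of Lebesgue measure at least $\kappa$.
\end{enumerate}
\end{alemma}

Part (i) is the support estimate. Part (ii) is the Krylov--Safonov estimate. It
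reduces to the usual form for cylinders by using (i) to approach a small
interior cylinder in which $\Gamma$ has density bounded below.

\end{document}
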